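# Exact efficiency limits for log odds-ratio estimators built from a few kernel averages of sparse tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Mantel–Haenszel estimator of a log odds-ratio function uses only two kernel averages. We determine how far it can be improved by consistent estimators that are differentiable functions of $d$ kernel averages of fixed table statistics. Each table may have its own marginal probabilities, the table sizes lie between 2 and $K_0$, and the log odds ratio lies in $[-\Theta,\Theta]$. Efficiency is measured by asymptotic variance, relative to conditional maximum likelihood. The worst-case efficiency of the kernel Mantel–Haenszel estimator is exactly $1-(1-2/K_0)^2\tanh^2(\Theta/2)$, and no estimator with $d=2$ does better. For every $d\ge2$, the best worst-case efficiency converges, as $K_0\to\infty$, to one minus the square of a Zolotarev number. An explicit equation of degree $d-1$ guarantees this efficiency for all $K_0$. For odds ratios between $1/10$ and $10$, the limits with two, three and four averages are 33.1%, 92.7% and 99.5%.

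*Keywords:* Mantel–Haenszel estimating function; Maximin efficiency; Odds ratio; Sparse data; Zolotarev number

## 1. Introduction

There are two standard ways to estimate an odds ratio from many small $2\times2$ tables. Conditional maximum likelihood removes the nuisance parameters, and it is efficient when they come from a sufficiently rich unknown distribution (Lindsay, 1983). The estimator of Mantel and Haenszel (1959) also removes them, and it needs only two sums.

Chen et al. (2011) let the log odds ratio of the table observed at $T_i$ (see Table 1) be a smooth function $g(T_i)$. Their table-wise equation based estimator (TWEE) is

$$\hat g_{\rm TW}(t)=\log\frac{\sum_i K_h(T_i-t)\,n_{11i}n_{22i}/N_i}{\sum_i K_h(T_i-t)\,n_{12i}n_{21i}/N_i},$$

where $K_h(s)=K(s/h)/h$. Their second estimator pools neighbouring tables and relies on smoothly varying marginal probabilities. The TWEE remains consistent when every table has its own marginal probabilities, which is the setting studied here. Its appeal is that each table is reduced once to a few numbers, which are then smoothed. We ask how much efficiency any estimator of this kind can have.

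**Table 1.** A table $Y$ and its margins $M=(N,R,C)$.

| | Column 1 | Column 2 | Total |
|---|---|---|---|
| Row 1 | $X=n_{11}$ | $n_{12}$ | $R$ |
| Row 2 | $n_{21}$ | $n_{22}$ | $N-R$ |
| Total | $C$ | $N-C$ | $N$ |

Breslow (1981) showed that the Mantel–Haenszel estimator matches conditional likelihood at odds ratio one, and found good efficiency at moderate odds ratios in the designs he examined. Tarone et al. (1983) showed that it is generally inefficient in large strata. Hauck and Donner (1988) and Goldstein and Langholz (2007) evaluated it in further sparse designs, and Tan (2019) studied weights that depend on the unknown odds ratio. He and Yan (2026) bounded a different loss, the one caused by conditioning itself. Huggins et al. (2017) built approximately sufficient sums for logistic regression by polynomial approximation. We know of no earlier sharp bound on the Mantel–Haenszel efficiency over all sparse designs, or exact limit for estimators that use a given number of sums.

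We obtain both results for differentiable functions of the sums. The limit is exact for every maximal table size when there are two sums, and exact as the maximal size grows when there are more. The lower bound extends to arbitrary functions of slightly perturbed sums. Two tools are borrowed:

- the representation of a hypergeometric variable as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982; Kou and Ying, 1996);
- Zolotarev's rational functions, which give the best low-rank approximations of the Cauchy kernel in relative error (Moussa, 2020; see also Beckermann and Townsend, 2017).

Section 2 states the bounds and constructs the estimators. Section 3 evaluates the bounds, and Section 4 discusses their scope. The Appendix contains the assumptions and proofs.

## 2. Efficiency limits and new estimators

### 2.1. Estimators based on $d$ kernel averages

Let $\mathcal Y$ be the finite set of tables with $2\le N\le K_0$, and let $Q$ be any distribution on $\{2,\dots,K_0\}\times(0,1)^2$. To generate a table from $P_{\theta,Q}$, draw its size and two marginal probabilities from $Q$, and then draw multinomial counts with log odds ratio $\theta$. The table at $T_i=s$ has law $P_{g(s),Q_s}$. The model of Chen et al. (2011) with a common table size corresponds to degenerate $Q_s$.

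Write $m=e^\theta$. For every $Q$, the law of $X$ given $M$ is

$$p_m(x\mid M)\propto\binom Rx\binom{N-R}{C-x}m^x .$$

The conditional score is $S_m=X-E_m(X\mid M)$. Its information is $I(\theta,Q)=\|S_m\|^2>0$, where $\|\cdot\|$ is the norm of $L^2(P_{\theta,Q})$.

For $\tau:\mathcal Y\to\mathbb R^d$, put

$$\bar\tau(t)=\sum_iK_h(T_i-t)\tau(Y_i)\Big/\sum_iK_h(T_i-t),$$

with $0/0=0$. Fix $0<\Theta<\infty$ and let $z=\tanh(\Theta/2)$.

**Definition.** A *$d$-sum estimator* is a statistic $\hat g(t)=H\{\bar\tau(t)\}$ such that, for all $|\theta|\le\Theta$ and all $Q$, the function $H$ is differentiable at $E_{\theta,Q}\tau$ and $H(E_{\theta,Q}\tau)=\theta$.

Both $\tau$ and $H$ may depend on $\Theta$ and $K_0$. At $(\theta,Q)=(g(t),Q_t)$, the influence function is $u=\nabla H(E\tau)'(\tau-E\tau)$. Lemma 1 in the Appendix gives $E(uS_m)=1$ and

$$\sqrt{nh}\,\{\hat g(t)-g(t)-h^2c_2(K)\kappa(t)\}\xrightarrow{L}N\Big(0,\frac{\gamma_0(K)\|u\|^2}{f(t)}\Big).\tag{1}$$

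Here $f$ is the density of $T_i$, $c_2(K)=\int s^2K(s)\,ds$, $\gamma_0(K)=\int K^2$, and $\kappa(t)$ is given in the lemma.

The local conditional maximum likelihood estimator solves $\bar S_m(t)=0$ and has $u=S_m/I$. Efficiency relative to it is therefore $e(\theta,Q)=1/(I\|u\|^2)$. Equivalently,

$$1-e(\theta,Q)=\min_{c\in\mathbb R}\|S_m-cu\|^2/\|S_m\|^2 .\tag{2}$$

Our object is the best efficiency that $d$ sums can guarantee,

$$\mathcal E_d(\Theta,K_0)=\sup_{d\text{-sum estimators}}\ \inf_{|\theta|\le\Theta,\ Q}e(\theta,Q).$$

### 2.2. The table-wise equation

The TWEE is a two-sum estimator for every $\Theta$. Indeed, a multinomial table has $E(n_{11}n_{22})=N(N-1)p_{11}p_{22}$ and $E(n_{12}n_{21})=N(N-1)p_{12}p_{21}$.

**Theorem 2.1.** *Let $K_0\ge2$ and $e_*(\theta)=1-(1-2/K_0)^2\tanh^2(\theta/2)$.*

*(a) For every $\theta$, the TWEE has $\inf_Qe(\theta,Q)=e_*(\theta)$.*

*(b) $\mathcal E_2(\Theta,K_0)=e_*(\Theta)$. Thus the TWEE is maximin among two-sum estimators, for all $\Theta$ and $K_0$ at once.*

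*(c) A two-sum estimator with $e(0,Q)=1$ for all $Q$ has the same influence function as the TWEE, for all $|\theta|\le\Theta$ and all $Q$.*

**Remark 1.** The sharp guarantee over all table sizes is $4m/(1+m)^2$. This is the Kantorovich constant, familiar from least squares with incorrect weights.

### 2.3. Table-wise equations of higher degree

For $0<w<1$, let $\mathcal K(w)$ be the complete elliptic integral of the first kind with modulus $w$. The function

$$\mu(w)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-w^2})}{\mathcal K(w)}$$

is a decreasing homeomorphism from $(0,1)$ onto $(0,\infty)$. For $k\ge1$, the Zolotarev number is

$$Z_k(w)=\mu^{-1}\{k\mu(w)\}.$$

In particular, $Z_1(z)=\tanh(\Theta/2)$, and Landen's transformation gives $Z_2(z)=\tanh^2(\Theta/4)$.

We use the following classical facts (Akhiezer, 1990, Sections 50–51; for this normalization, Lutovac et al., 2001). Let $Z=Z_k(w)$ and let ${\rm cd}$ denote the Jacobi elliptic function. The relation $r\{{\rm cd}(s\mathcal K(w),w)\}={\rm cd}(ks\mathcal K(Z),Z)$ defines a real rational function $r$ of degree $k$, with these properties:

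- **(Z1)** $|r|\le1$ on $[-1,1]$, and $r(\xi_j)=(-1)^j$ at points $1=\xi_0>\xi_1>\dots>\xi_k=-1$.
- **(Z2)** $Z\,r(\xi)\,r\{1/(w\xi)\}=1$ identically in $\xi$.

Take $w=z$ and put

$$\rho(m)=Z_k(z)\,r\Big\{\frac{m-1}{z(m+1)}\Big\}.$$

By (Z1), $|\rho|\le Z_k(z)$ on $[e^{-\Theta},e^\Theta]$, and $\rho$ has $k$ simple zeros $m_1,\dots,m_k$ there. Let $\lambda_l=1/\rho'(m_l)$. For $a>0$, define the table statistic

$$b_a(Y)=\frac1{a\,p_a(X\mid M)}\sum_{x>X}\{x-E_a(X\mid M)\}\,p_a(x\mid M).$$

The new estimating function is

$$U_m=\rho(m)\sum_{l=1}^k\lambda_l\Big(\frac{S_{m_l}}{m-m_l}-b_{m_l}\Big),\tag{3}$$

whose singularities at the $m_l$ are removable.

The equation $\bar U_m(t)=0$ involves the data only through the kernel averages of the $k+1$ statistics

$$S_{m_1},\ \dots,\ S_{m_k},\ \sum_l\lambda_lb_{m_l}.$$

After clearing the denominator of $\rho$, it is a polynomial equation of degree at most $k$. Fix a compact interval $\mathcal J\subset(0,\infty)$ that contains $[e^{-\Theta},e^\Theta]$ in its interior and on which $|\rho|<1$. Let $\hat g_k(t)$ be the logarithm of the smallest root in $\mathcal J$, or zero if there is none. The construction does not involve $K_0$.

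**Theorem 2.2.** *For every $k\ge1$ and $K_0\ge2$, $\hat g_k$ is a $(k+1)$-sum estimator. For all $|\theta|\le\Theta$ and all $Q$, it satisfies*

$$e(\theta,Q)\ge1-\rho(e^\theta)^2\ge1-Z_k(z)^2 .$$

This follows from the representation of $U_m$ in Lemma 2.

**Remark 2.** For $k=1$ we have $m_1=1$, $S_1=(n_{11}n_{22}-n_{12}n_{21})/N$ and $b_1=n_{12}n_{21}/N$. So (3) gives the table-wise equation of Chen et al. (2011). For $k=2$, the numbers $m_1,m_2$ solve $(1+m)^2=4m\cosh(\Theta/2)$, and the equation is the quadratic

$$m_2(m-m_1)\bar S_{m_2}-m_1(m-m_2)\bar S_{m_1}=(m-m_1)(m-m_2)(m_2\bar b_{m_2}-m_1\bar b_{m_1}).$$

### 2.4. Lower bounds

No other choice of $k+1$ statistics gives a better guarantee for all table sizes. For $0<\delta<1/2$, put

$$L=\max\big[0,\ Z_k\{(1-2\delta)z\}-2(K_0\delta)^{-1/2}\big].$$

**Theorem 2.3.** *For all $k\ge1$, $K_0\ge2$ and $0<\delta<1/2$,*

$$1-Z_k(z)^2\le\mathcal E_{k+1}(\Theta,K_0)\le1-L^2 .$$

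*Consequently,*

$$\lim_{K_0\to\infty}\mathcal E_{k+1}(\Theta,K_0)=1-Z_k\{\tanh(\Theta/2)\}^2 .$$

The least favourable designs are constructed in Lemmas 4 and 5. They mix at most $k+1$ multinomial laws.

**Corollary 2.1.** *Fix $0<e_0<1$. As $\Theta$ and $K_0$ both tend to infinity, the smallest $d$ with $\mathcal E_d(\Theta,K_0)\ge e_0$ has exact order $\min(\Theta,\log K_0)$.*

Some restriction on the processing of the sums is needed. With a uniform kernel, one statistic with rationally independent values encodes the relative frequencies of all tables. However, differentiability can be replaced by a perturbation that is an arbitrarily small fixed multiple of the standard error.

**Theorem 2.4.** *Let $\tau$ have $k+1$ components, let $\sigma>0$, and let $W$ be a standard normal vector independent of the data. For arbitrary measurable $H_n$, put $\hat g_n=H_n\{\bar\tau(t)+\sigma(nh)^{-1/2}W\}$. Under the assumptions in the Appendix, with $f$ fixed, $g\equiv\theta$ and $Q_s\equiv Q$,*

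$$\liminf_{n\to\infty}\ \sup_{|\theta|\le\Theta,\ Q}\ \frac{nhf(t)I(\theta,Q)}{\gamma_0(K)}\,E(\hat g_n-\theta)^2\ \ge\ \frac1{1-L^2}.$$

## 3. Numerical study

Table 2 evaluates the formulas of Theorems 2.1 and 2.3. No simulation is involved.

**Table 2.** Best worst-case efficiency for odds ratios in $[e^{-\Theta},e^\Theta]$. The TWEE attains the columns with $d=2$. The last four columns are limits as $K_0\to\infty$.

| $e^\Theta$ | $d=2$, $K_0=5$ | $d=2$, $K_0=25$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|---|
| 3 | 0.910 | 0.788 | 0.750 | 0.995 | >0.999 | >0.999 |
| 5 | 0.840 | 0.624 | 0.556 | 0.979 | 0.999 | >0.999 |
| 10 | 0.759 | 0.433 | 0.331 | 0.927 | 0.995 | >0.999 |
| 25 | 0.693 | 0.279 | 0.148 | 0.802 | 0.975 | 0.997 |
| 100 | 0.654 | 0.187 | 0.039 | 0.552 | 0.892 | 0.978 |

The simulation of Chen et al. (2011) has $N_i=25$ and $|g|\le1$. With these limits, the TWEE has efficiency at least 0.819 whatever the marginal probabilities.

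The worst case mixes tables that are unbalanced in opposite directions. For example, take $N=5$, $m=10$, and margins $(R,C)=(1,1)$ and $(1,4)$. On these tables the Mantel–Haenszel function equals $2.8S_m$ and $8.2S_m$, respectively. If the two types carry information in the ratio $8.2:2.8$, the efficiency is $4(2.8)(8.2)/11^2=0.759$, as in Table 2.

## 4. Discussion

The worst-case efficiency of the TWEE cannot be raised by changing its weights, its two statistics or the differentiable function that combines them. One extra statistic reduces the worst loss over all table sizes from $\tanh^2(\Theta/2)$ to $\tanh^4(\Theta/4)$. Further statistics reduce it geometrically, because $\mu(w)<\log(4/w)$ gives $Z_k(z)^2<16e^{-2k\mu(z)}$. The kernel plays no part in (2), so Theorems 2.1–2.3 also hold for a common odds ratio estimated from ordinary averages.

The results have three restrictions.

- They compare asymptotic variances at a common kernel and bandwidth. The bias in (1) depends on the estimator, and is negligible when $nh^5\to0$.
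- The statistics are fixed in advance. A second pass through the tables, guided by a pilot estimate, is not covered.
- The lower bounds concern the model with arbitrary $Q$, and do not apply if the marginal probabilities are known to vary smoothly. Pooling is valid under that assumption but fails without it. For instance, let $\theta=0$, and let both marginal probabilities be $1/4$ in half of the equal-sized tables and $3/4$ in the rest. The pooled odds ratio is then $25/9$.

## Appendix

**Assumptions.**

1. The pairs $(T_i,Y_i)$ are independent and identically distributed, $T_i$ has density $f$, and $Y_i$ given $T_i=s$ has law $P_{g(s),Q_s}$.
2. $f(t)>0$ and $|g(t)|\le\Theta$. For each $y\in\mathcal Y$, the function $s\mapsto f(s)P_{g(s),Q_s}(y)$ is twice continuously differentiable near $t$.
3. $K$ is a bounded symmetric density with compact support, $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.

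Call a function $u$ on $\mathcal Y$ *centred at $m$* if $E_m(u\mid M)=0$ for all $M$. Let $y_0=(2,0,0,0)$, with cells listed by rows. Given $\tau$, put

$$V=\{c'(\tau-\tau(y_0)):c\in\mathbb R^d\},\qquad V_m=\{u\in V:u\text{ is centred at }m\},$$

$$\Delta(\theta,Q)=\inf_{u\in V_m}\|S_m-u\|/\|S_m\| .$$

We use *completeness* in the following form. If $E_m(u\mid M)=0$ for infinitely many $m$, then $u=0$ on the tables with margins $M$. This holds because the numerator of the expectation is a polynomial in $m$.

**Lemma 1.** *(a) Suppose that $u=c_0+c'\tau$ has mean zero under $P_{\theta,Q'}$ for all $Q'$. Then $u\in V_m$, and the derivative of $\theta'\mapsto E_{\theta',Q}u$ at $\theta$ is $E_{\theta,Q}(uS_m)$.*

*(b) The influence function of a $d$-sum estimator lies in $V_m$ and satisfies $E(uS_m)=1$. Hence $V_m\ne\{0\}$ and $e(\theta,Q)\le1-\Delta(\theta,Q)^2$.*

*(c) Under the assumptions, (1) holds with $\kappa(t)=\partial_s^2\{f(s)E(u\mid T=s)\}|_{s=t}\big/\{2f(t)\}$.*

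**Proof.** (a) Take size $N$ and cell probabilities proportional to $(m\alpha\beta,\alpha,\beta,1)$, where $\alpha,\beta>0$. Up to a positive factor, $Eu$ is a polynomial in $(\alpha,\beta)$. Its coefficient of $\alpha^R\beta^C$ is a positive multiple of $E_m(u\mid M)$, so $u$ is centred. Since $y_0$ is the only table with its margins, $u(y_0)=0$, and thus $u\in V_m$.

With the marginal probabilities fixed, $\partial p_{11}/\partial\theta=(\sum p_{ij}^{-1})^{-1}$ is bounded. Hence $P_{\theta,Q}(y)$ is differentiable in $\theta$. Differentiating $\sum_MP_{\theta',Q}(M)E_{m'}(u\mid M)$, with $m'=e^{\theta'}$, and using the centring gives $E(uS_m)$.

(b) Differentiate $H(E_{\theta,(1-\epsilon)Q+\epsilon Q'}\tau)=\theta$ at $\epsilon=0+$. This gives $E_{\theta,Q'}u=0$, so (a) applies. Differentiating $H(E_{\theta,Q}\tau)=\theta$ in $\theta$, from one side at the endpoints, gives $E(uS_m)=1$. Now use (2).

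(c) The average $n^{-1}\sum K_h(T_i-t)\{\tau(Y_i)-E\tau\}$ has mean $O(h^2)$ and variance $O\{(nh)^{-1}\}$. Also, $n^{-1}\sum K_h(T_i-t)\to f(t)$ in probability. Therefore

$$\hat g(t)-g(t)=\frac1{nf(t)}\sum_iK_h(T_i-t)u(Y_i)+o_p\{(nh)^{-1/2}\}.$$

Each summand has mean $h^2c_2(K)f(t)\kappa(t)+o(h^2)$ and variance $h^{-1}\gamma_0(K)f(t)\|u\|^2\{1+o(1)\}$. Lyapunov's theorem gives (1). □

**Lemma 2.** *Given $M$, we may write $X=x_0+\sum_jB_j$, where the $B_j$ are independent Bernoulli variables with means $q_j(m)=m/(m+\nu_j)$. The numbers $x_0$ and $\nu_j\in[4/N^2,N^2/4]$ depend only on $M$. The law of $(B_j)$ given $Y$ is free of $m$, and*

$$U_m=\sum_j\Big\{1-\frac{\rho(m)}{\rho(-\nu_j)}\Big\}\{E(B_j\mid Y)-q_j(m)\}.\tag{4}$$

*The identity holds whenever (3) is built from a real rational function $\rho$ of degree $k$ with $k$ distinct positive zeros.*

**Proof.** The polynomial $\sum_x\binom Rx\binom{N-R}{C-x}m^x$ has only real zeros (Vatutin and Mikhailov, 1982; Kou and Ying, 1996). It is therefore a multiple of $m^{x_0}\prod_j(m+\nu_j)$ with $\nu_j>0$, which gives the representation. The joint mass function of the $B_j$ is proportional to $m^{\sum B_j}\prod\nu_j^{1-B_j}$, so their conditional law is free of $m$.

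The sums $\sum\nu_j$ and $\sum\nu_j^{-1}$ are ratios of adjacent coefficients. The first equals $n_{11}n_{22}/\{(n_{12}+1)(n_{21}+1)\}$ at the largest $X$. The second equals $n_{12}n_{21}/\{(n_{11}+1)(n_{22}+1)\}$ at the smallest $X$. Both are at most $N^2/4$.

Fix $M$ and $a>0$. Exchanging the order of summation gives, for $m\neq a$,

$$\sum_x\Big(\frac ma\Big)^xp_a(x\mid M)\,b_a(x)=\sum_xS_a(x)\,p_a(x\mid M)\,\frac{(m/a)^x-(m/a)^{x_0}}{m-a}.$$

Since $E_a(S_a\mid M)=0$ and $p_m\propto(m/a)^xp_a$, it follows that

$$E_m(b_a\mid M)=\frac{E_m(S_a\mid M)}{m-a}=\sum_j\frac{1-q_j(m)}{a+\nu_j}.$$

By completeness, $b_a=\sum_j\{1-E(B_j\mid Y)\}/(a+\nu_j)$. Hence

$$\frac{S_a}{m-a}-b_a=\sum_j\Big(\frac1{m-a}+\frac1{a+\nu_j}\Big)\{E(B_j\mid Y)-q_j(m)\}.$$

Put $a=m_l$, multiply by $\lambda_l\rho(m)$ and sum over $l$. The partial fraction expansion $1/\rho(m)={\rm const}+\sum_l\lambda_l/(m-m_l)$ then gives (4). □

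**Proof of Theorem 2.2.** By (Z2), $1/\rho(-\nu)=r\{(\nu-1)/(\nu+1)\}$. By (Z1), this lies in $[-1,1]$ for $\nu>0$. The weights $w_j(m)=1-\rho(m)/\rho(-\nu_j)$ are therefore positive on $\mathcal J$.

If the true odds ratio is $m_*$, then (4) gives

$$EU_m=E\sum_jw_j(m)\{q_j(m_*)-q_j(m)\}.$$

The sum is nonempty with positive probability, and each $q_j$ has positive derivative. So $m_*$ is the only zero of $EU_m$ in $\mathcal J$, and it is simple. By compactness and the implicit function theorem, the root in $\mathcal J$ is unique and smooth in the $k+1$ averages near their population values. Thus $\hat g_k$ is a $(k+1)$-sum estimator, with influence function proportional to $U_{m_*}$.

At $m=m_*$, Jensen's inequality and conditional independence give

$$\|S_m-U_m\|^2\le\rho(m)^2\,E\sum_j\frac{q_j(1-q_j)}{\rho(-\nu_j)^2}\le\rho(m)^2\|S_m\|^2 .$$

The result follows from (2). □

The next lemma is a dual form of the optimality theorem of Moussa (2020), in the case of two intervals. We include a proof of the form that we need.

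**Lemma 3.** *Let $Z=Z_k(w)$, let $\xi_j$ be as in (Z1), and put $A_{ij}=1/(1-w\xi_i\xi_j)$ for $0\le i,j\le k$. For each nonzero $c\in\mathbb R^{k+1}$ there is an $i$ such that*

$$\Big|\sum_jA_{ij}c_j\Big|\ge Z\sum_jA_{ij}|c_j| .$$

**Proof.** Write $r=\phi/\chi$ with polynomials of degree at most $k$ and $\chi>0$ on $[-1,1]$. Let $\Omega(\xi)=\prod_j(\xi-\xi_j)$ and $a_j=\phi(\xi_j)/\Omega'(\xi_j)$. The numerator and denominator both have sign $(-1)^j$, so $a_j>0$. We have

$$\frac\phi\Omega=\sum_j\frac{a_j}{\xi-\xi_j},\qquad\frac\chi\Omega=\sum_j\frac{(-1)^ja_j}{\xi-\xi_j}.$$

Replace $\xi$ by $1/(w\xi)$ and use (Z2) to obtain

$$\sum_j\frac{(-1)^ja_j}{1-w\xi\xi_j}=Z\,r(\xi)\sum_j\frac{a_j}{1-w\xi\xi_j}.$$

Let $D={\rm diag}\{(-1)^j\}$. Evaluating at the $\xi_i$ and using the symmetry of $A$ gives $a'DA=Z\,a'AD$.

By Cauchy's determinant formula, every minor of $A$ is positive. Hence $DA^{-1}D$ has positive entries, which are the absolute values of those of $A^{-1}$. Suppose that $|Ac|<ZA|c|$ in every component. Then, componentwise,

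$$|c|\le DA^{-1}D\,|Ac|<Z\,DA^{-1}DA|c| .$$

Multiplying by the positive row vector $a'A$ gives $a'A|c|<a'A|c|$, a contradiction. □

To build unfavourable designs, we need laws under which a table behaves like one Bernoulli trial. A *$(v,\eta)$-probe* consists of an event $G\subset\{R=1\}$ determined by $M$, and a distribution $Q^\theta$ for each $\theta$. Under $P_{\theta,Q^\theta}$, it must satisfy the following conditions.

1. $P(G)>0$ and $P(X=1\mid G)=q:=mv/(1-v+mv)$.
2. The law of $Y$ given $G$ and $X$ does not depend on $\theta$.
3. The function $S^*=(X-q)1_G$ satisfies $\|S_m-S^*\|\le\eta\|S^*\|$.

**Lemma 4.** *A $(v,\eta)$-probe exists in each of the following cases:*

*(a) $v\in\{1/K_0,\ 1-1/K_0\}$ and $\eta>0$;*

*(b) $v\in[\delta,1-\delta]$ and $\eta=(K_0\delta)^{-1/2}$, where $0<\delta<1/2$.*

**Proof.** Take $N=K_0$. Below, $\epsilon>0$ is small and may depend on $\theta$.

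(a) Use cell probabilities proportional to $(m\epsilon^2,\epsilon,\epsilon,1)$ and $G=\{R=C=1\}$. Conditions 1 and 2 hold with $v=1/N$, and $S_m=S^*$ on $G$. The probability of $G$ has order $\epsilon^2$. Every other table with $S_m\ne0$ has $R+C\ge3$ and probability $O(\epsilon^3)$. This gives condition 3. Interchanging the columns and replacing $m$ by $1/m$ gives $v=1-1/N$.

(b) Use $G=\{R=1\}$ and cell probabilities

$$\big(\epsilon q,\ \epsilon(1-q),\ (1-\epsilon)v,\ (1-\epsilon)(1-v)\big),$$

whose odds ratio is $m$. Given $G$ and $X$, the count $n_{21}$ is binomial $(N-1,v)$. So conditions 1 and 2 hold.

On $G$ we have $E_m(X\mid M)=mC/(mC+N-C)$. With $B$ binomial $(N-2,v)$, this yields

$$E(S_m^2\mid G)=E(XS_m\mid G)=q\,E\frac{N-1-n_{21}}{m(n_{21}+1)+N-1-n_{21}}=q\,E\frac{(N-1)(1-v)}{m(B+1)+N-1-B}.$$

By Jensen's inequality and $1-v+mv\ge\delta(1+m)$,

$$\frac{E(S_m^2\mid G)}{q(1-q)}\ge\frac{(N-1)(1-v+mv)}{(N-2)(1-v+mv)+1+m}\ge\frac{N-1}{N-2+1/\delta}>1-\frac1{N\delta}.$$

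On $G$, $S_m=S^*-E(S^*\mid M)$. Therefore

$$E\{(S_m-S^*)^2\mid G\}=q(1-q)-E(S_m^2\mid G)<q(1-q)/(N\delta),$$

and the left side does not depend on $\epsilon$. Tables outside $G$ contribute $O(\epsilon^2)$ to $\|S_m-S^*\|^2$, since $S_m=0$ when $R=0$. As $\|S^*\|^2=P(G)q(1-q)$ has order $\epsilon$, condition 3 follows. □

**Lemma 5.** *Let $0<\zeta<1$, and let $\xi_j$ be the points in (Z1) for $w=\zeta z$. Suppose that a $(v_j,\eta)$-probe exists for each $v_j=(1-\zeta\xi_j)/2$. Let $\tau$ have $k+1$ components, with $V_m\ne\{0\}$ whenever $|\log m|\le\Theta$. Then there are $i$ and $Q$ such that, at $\tanh(\theta/2)=z\xi_i$,*

$$\Delta(\theta,Q)\ge Z_k(\zeta z)-2\eta .$$

**Proof.** Let the subscript $j$ refer to the $j$th probe. Define linear maps $\alpha,\beta:V\to\mathbb R^{k+1}$ by

$$\alpha_j(u)=\frac{E_j(u\mid G_j,X=1)}{1-v_j},\qquad\beta_j(u)=-\frac{E_j(u\mid G_j,X=0)}{v_j}.$$

By condition 2, they do not depend on $\theta$. If $u\in V_m$, then $E_j(u\mid G_j)=0$ for every $j$, which says that $\beta(u)=m\alpha(u)$.

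If $\alpha$ were onto, it would be invertible, because $\dim V\le k+1$. Every $m\in[e^{-\Theta},e^\Theta]$ would then be an eigenvalue of $\alpha^{-1}\beta$, which is impossible. So there is $c\ne0$ with

$$\sum_jc_j\alpha_j(u)=0\quad\text{for all }u\in V.\tag{5}$$

Choose $i$ for this $c$ by Lemma 3, and let $\tanh(\theta/2)=z\xi_i$. Then $1-v_j+mv_j=(1+m)/(2A_{ij})$. For $u\in V_m$,

$$E_j(uS_j^*)=\|S_j^*\|_j^2\{(1-v_j)\alpha_j(u)+v_j\beta_j(u)\}=\frac{1+m}{2A_{ij}}\,\|S_j^*\|_j^2\,\alpha_j(u).\tag{6}$$

Draw a label $J$ with $P(J=j)$ proportional to $|c_j|A_{ij}/\|S_j^*\|_j^2$, and then draw $Y$ from probe $J$. The law of $Y$ is $P_{\theta,Q}$, where $Q$ is the corresponding mixture. On this enlarged space put $S^*=S_J^*$ and $\Lambda={\rm sgn}(c_J)S^*$.

By (5) and (6), $E(u\Lambda)=0$ for all $u\in V_m$. Moreover, $\|\Lambda\|=\|S^*\|$ and

$$\frac{|E(S^*\Lambda)|}{\|S^*\|^2}=\frac{|\sum_jA_{ij}c_j|}{\sum_jA_{ij}|c_j|}\ge Z:=Z_k(\zeta z).$$

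The Cauchy–Schwarz inequality gives $\|S^*-u\|\ge Z\|S^*\|$ for all $u\in V_m$. Condition 3 gives $\|S_m-S^*\|\le\eta\|S^*\|$ for the mixture. If $Z>\eta$, we conclude that $\Delta\ge(Z-\eta)/(1+\eta)\ge Z-2\eta$. Otherwise the claim is trivial. □

**Proof of Theorem 2.1.** The influence function of the TWEE is proportional to

$$\tilde U=\frac{2(n_{11}n_{22}-m\,n_{12}n_{21})}{N(1+m)},$$

which is centred by Lemma 1. With the margins fixed,

$$\tilde U(x)-\tilde U(x-1)=1+(2j/N-1)\tanh(\theta/2),$$

where $j=n_{12}+n_{21}+1$ is evaluated at $X=x$. Since $n_{11},n_{22}\ge1$ in that table, $1\le j\le N-1$.

Thus $\tilde U-S_m$ is a centred function of $X$ with Lipschitz constant at most $\ell=(1-2/K_0)|\tanh(\theta/2)|$. Write each conditional variance as half the mean squared difference of two independent copies. This gives $\|\tilde U-S_m\|\le\ell\|S_m\|$, so $e(\theta,Q)\ge e_*(\theta)$ by (2).

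For $K_0=2$ this proves (a) and (b), since $e\le1$. For $K_0\ge3$, apply Lemmas 1(b), 4(a) and 5 with $k=1$ and $\zeta=1-2/K_0$, and let $\eta\to0$. Every two-sum estimator then has

$$\min_{\theta=\pm\Theta}\ \inf_Qe(\theta,Q)\le e_*(\Theta),$$

which proves (b). For the TWEE, interchanging the columns shows that $\inf_Qe(\theta,Q)$ is even in $\theta$. Taking $\Theta=|\theta|$ proves (a), the case $\theta=0$ being immediate.

For (c), take $Q$ with positive mass at every size. Then $e(0,Q)=1$ forces $S_1\in V$. For $m\ne1$, the function $S_1$ is not centred at $m$, while $V_m\ne\{0\}$. So $\dim V=2$.

Let $y_1=(1,0,0,1)$ and $y_2=(0,1,1,0)$. Since $S_1(y_1)\ne0$, there is a basis $S_1,b$ of $V$ with $b(y_1)=0$. For each $m\ne1$ in the range, some function $b-c(m)S_1$ is centred at $m$. The margins $(2,1,1)$ give $c(m)=2b(y_2)/(m-1)$. Because $\tilde U$ is centred,

$$E_m(S_1\mid M)=(m-1)E_m(n_{12}n_{21}/N\mid M).$$

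Completeness now gives $b=2b(y_2)\,n_{12}n_{21}/N$. Hence $V$ is the span of the two TWEE statistics, and every $V_m$ is spanned by $\tilde U$. The condition $E(uS_m)=1$ fixes the scale. □

**Proof of Theorem 2.3.** The first inequality is Theorem 2.2. The second follows from Lemmas 1(b), 4(b) and 5 with $\zeta=1-2\delta$. For the limit, take $\delta=K_0^{-1/2}$ and use the continuity of $Z_k$. □

**Proof of Corollary 2.1.** Let $K_0\ge3$ and $\zeta=(K_0^2-4)/(K_0^2+4)$. Repeat the construction of Section 2.3 with $r$ of modulus $\zeta z$ and

$$\rho(m)=Z_k(\zeta z)\,r\Big\{\frac{m-1}{z(m+1)}\Big\}.$$

By (Z2), $1/\rho(-\nu)=r[(\nu-1)/\{\zeta(\nu+1)\}]$. This lies in $[-1,1]$ for all the $\nu_j$ of Lemma 2. The proof of Theorem 2.2 therefore gives $\mathcal E_{k+1}\ge1-Z_k(\zeta z)^2$. In the other direction, use Theorem 2.3 with $\delta=K_0^{-1/2}$, for which $2(K_0\delta)^{-1/2}\to0$.

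For fixed $\epsilon\in(0,1)$, we have $Z_k(w)\le\epsilon$ exactly when $k\ge\mu(\epsilon)/\mu(w)$. Also, $1/\mu(w)\sim(2/\pi^2)\log\{1/(1-w)\}$ as $w\to1$. For both $w=\zeta z$ and $w=(1-2\delta)z$, this logarithm has order $\min(\Theta,\log K_0)$. □

**Proof of Theorem 2.4.** Fix $\epsilon>0$. There are $|\theta|<\Theta$ and $Q$ with $\Delta(\theta,Q)^2>L^2-\epsilon$. If $V_m=\{0\}$ for some $|\log m|<\Theta$, this holds with $\Delta=1$. Otherwise it follows from Lemmas 4(b) and 5, applied with a slightly smaller $\Theta$.

Choose $Q_1,\dots,Q_p$ so that the vectors $E_{\theta,Q_l}\tau$ affinely span all the vectors $E_{\theta,Q'}\tau$. Mix into $Q$ a small positive mass of each $Q_l$, with total mass $\epsilon'$. The quantity $\inf_{u\in V_m}\|S_m-u\|^2$ retains at least the fraction $1-\epsilon'$ of its value, and $I$ changes continuously. So we may assume that $Q$ contains these components and still has $\Delta^2>L^2-\epsilon$.

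Consider the parameters $\theta+a/\sqrt{nh}$ and $Q+\sum_ls_l(Q_l-Q)/\sqrt{nh}$. For fixed $(a,s)$ they are admissible for large $n$, and their information tends to $I(\theta,Q)$. Under them, $\sqrt{nh}\{\bar\tau(t)-E_{\theta,Q}\tau\}+\sigma W$ converges in law to

$$N\Big(a\,\partial_\theta E_{\theta,Q}\tau+\sum_ls_l(E_{\theta,Q_l}\tau-E_{\theta,Q}\tau),\ \Sigma\Big),\qquad\Sigma=\frac{\gamma_0(K)}{f(t)}{\rm Cov}(\tau)+\sigma^2\,{\rm Id}.$$

The Gaussian convolution makes the densities converge pointwise, so the convergence holds in total variation. By the asymptotic minimax theorem (Le Cam, 1986), the lower limit of the maximal risk, scaled by $nh$, is at least the minimax risk for $a$ in this normal linear model.

That risk is the minimum of $c'\Sigma c$ over vectors $c$ such that

$$c'\partial_\theta E_{\theta,Q}\tau=1,\qquad c'(E_{\theta,Q_l}\tau-E_{\theta,Q}\tau)=0\quad\text{for all }l,$$

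and it is infinite if there is no such $c$. For any such $c$, Lemma 1(a) shows that $u=c'(\tau-E_{\theta,Q}\tau)$ lies in $V_m$ and has $E(uS_m)=1$. Hence

$$\frac{f(t)I}{\gamma_0(K)}\,c'\Sigma c\ge I\|u\|^2\ge\frac1{1-\Delta^2}\ge\frac1{1-L^2+\epsilon}.$$

Letting $\epsilon\to0$ completes the proof. □
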